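\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,stmaryrd}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}
\newcommand{\CM}{C_{\mathrm M}}
\newcommand{\CS}{C_{\mathrm S}}
\newcommand{\Sep}{\mathcal S^{\mathrm{sep}}}

\title{Secure Strong Coordination of Typical Targets\\ on Large Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two agents with a secret key and private randomness communicate over a wiretap channel. They must produce actions that are nearly i.i.d.\ with a target law and nearly independent of the eavesdropper's observation. We determine the minimum key rate, to first order, for almost every target on large alphabets. Fix any finite wiretap channel with positive main capacity and secrecy capacity $\CS$, and use it $\kappa=\Theta(\log N)$ times per action. For all but a vanishing fraction of the $N\times N$ targets, the minimum key rate is $[\log N-\kappa\CS]^++o(\log N)$, and separation attains it. The converse follows from a new outer bound that holds for every finite target. For random targets whose support has density $N^{-\gamma}$, $0<\gamma<1/2$, we also locate the bandwidth at which separation stops being first-order optimal on all channels: it is $(\log N)^{2+o(1)}$.
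\end{abstract}

\section{Introduction}

Coordination theory asks how much communication and common randomness distant agents need in order to act according to a prescribed joint law~\cite{cpc}. Against an adversary, the appropriate requirement is that the whole sequence of actions look i.i.d.\ even to someone who overhears the communication. Over noiseless links this problem is solved, for two nodes~\cite{cuff} and for cascades~\cite{sc}.

Cervia, Bassi, and Skoglund~\cite{cbs} studied it over a wiretap channel. In their inner bound the source and channel variables are independent, and every bit that can be sent securely replaces one bit of key. Their converse assumes that the decoder reproduces the source and that its channel is more capable than the eavesdropper's. The case of random actions, for which coordination was introduced, was left open.

The obstacle is that the decoder can build its action out of the channel noise. If the target is the law of the input and output of the main channel, and nobody listens, uncoded transmission needs no key, whereas separation generally does. So no converse can match separation for every target. This leaves a basic question: is noise a general substitute for common randomness, or does it help only with specially structured targets?

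We show that, to first order in the logarithm of the alphabet size and at proportional bandwidth, it helps only with exceptional targets. Our main tool is an outer bound for arbitrary finite targets and wiretap channels. It yields the first-order key rate of almost every large target, with no ordering assumed between the two receivers. It also shows that deleting a small random fraction of the action pairs of \emph{any} target with vanishing atoms makes separation first-order optimal. Finally, we prove that a restriction on the bandwidth is necessary, and we find the critical bandwidth exponent for sparse random targets. We do not determine the exact region of a general fixed target.

Section~\ref{sec:prel} collects the tools. Section~\ref{sec:model} contains the model, the results, and their relation to earlier work. Section~\ref{sec:proofs} contains the proofs.

\section{Preliminaries}\label{sec:prel}

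All information variables are finite, logarithms are to base $2$, and $h$ is the binary entropy. We write $\mathbb V$ for total variation, $\mathbb D$ for relative entropy, and $\delta(n)$ for any quantity that decays exponentially in $n$.

A wiretap channel $\bar P_{YZ|X}$ is fixed throughout. Its main channel $\bar P_{Y|X}$ has capacity $\CM>0$ and smallest nonzero entry $p_0$. Let $\mathcal R$ be the set of pairs $(r,s)$, $0\le s\le r$, such that
\[
r\le I(B;Y),\qquad s\le I(B;Y|A)-I(B;Z|A)
\]
for some Markov chain $A-B-X-(Y,Z)$. The largest such $s$ is the secrecy capacity $\CS$.

\begin{lem}[Rate--equivocation region~\cite{ck}]\label{lem:ck}
The set $\mathcal R$ is compact and convex, and contains $(\CM,0)$ and $(\CS,\CS)$. Moreover:
\begin{enumerate}
\item[(i)] For $(r,s)\in\mathcal R$ and $\eta>0$, there is a stochastic encoder of some length $k$ for a uniform message $M$, with $H(M)\ge k(r-\eta)$, $H(M|Y^k)\le k\eta$, and $H(M|Z^k)\ge k(s-\eta)$.
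\item[(ii)] If $G-X^m-(Y^m,Z^m)$ and the channel is memoryless, then
$\frac1m\big(I(G;Y^m),[I(G;Y^m)-I(G;Z^m)]^+\big)\in\mathcal R$.
\end{enumerate}
\end{lem}

\begin{lem}[Soft covering, cf.~\cite{cuff}]\label{lem:sc}
Let the codewords $W^n(\mu)$ be drawn independently from $P_W^{\otimes n}$, independently of a pair $(M,O)$. Let $D^n$ be the output of a memoryless channel $P_{D|W}$ with input $W^n(M)$. Suppose that, for some $\eta>0$,
\[
\mathbb P\big\{P_{M|O}(M|O)>2^{-n(I(W;D)+\eta)}\big\}=\delta(n).
\]
Then $\mathbb V(P_{D^nO},P_D^{\otimes n}P_O)=\delta(n)$ on average over the codebook.
\end{lem}
\begin{IEEEproof}
In the sum $\sum_\mu P(\mu|o)P(d^n|W^n(\mu))$, discard the terms whose first factor exceeds $2^{-n(I(W;D)+\eta)}$ or whose second factor exceeds $2^{n(I(W;D)+\eta/2)}P_D^{\otimes n}(d^n)$. The expected mass discarded is $\delta(n)$. What remains has standard deviation at most $2^{-n\eta/4}P_D^{\otimes n}(d^n)$. Sum over $d^n$.
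\end{IEEEproof}

Define the concave nondecreasing function
\[
\omega(x)=h(\min\{x,1/2\})+x\log(|\mathcal X||\mathcal Y||\mathcal Z|).
\]
By Fano's inequality, if two random sequences in $\mathcal Y^m$, or in $\mathcal Z^m$, differ on average in at most $mx$ positions, then each has entropy at most $m\omega(x)$ given the other.

\begin{lem}[Resampling the noise]\label{lem:marton}
Suppose that $E$ determines $X^m$, and that $(Y^m,Z^m)$ has law $\prod_j\bar P_{YZ|X}(\cdot|X_j)$ given $E$. If $H(\Lambda|E)\le m\alpha$, there is a pair $(\tilde Y^m,\tilde Z^m)$ that has this same law given $(E,\Lambda)$ and differs from $(Y^m,Z^m)$ in at most $m\sqrt\alpha$ positions on average.
\end{lem}
\begin{IEEEproof}
Marton's inequality~\cite{marton} couples any law $Q$ with any product law $P$ on $m$ coordinates at expected Hamming distance at most $\sqrt{m\mathbb D(Q\|P)}$. Apply it for each value of $(E,\Lambda)$. The divergences average to $I(\Lambda;Y^mZ^m|E)\le m\alpha$, and Jensen's inequality gives the claim.
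\end{IEEEproof}

\begin{lem}[Hypercontractivity]\label{lem:hc}
Let $Y^m$ have independent components whose nonzero atoms are at least $p_0$. For $0<\theta<1$, obtain $S^m$ by erasing each component independently with probability
\begin{equation}\label{eq:eps}
\varepsilon=1-\frac{1-\theta}{1+\theta}\,p_0^{\theta}\ \le\ \theta\Big(2+\ln\frac1{p_0}\Big).
\end{equation}
If $S^m-Y^m-V$, then every jointly distributed $W$ satisfies
\[
H(W)\le\frac2\theta\big[H(W|S^m)+H(W|V)\big].
\]
\end{lem}
\begin{IEEEproof}
Let $\mathsf T_\rho$ be the operator that resamples each coordinate with probability $1-\rho$. The general hypercontractivity theorem~\cite[Ch.~10]{od} states that $\|\mathsf T_\rho f\|_2\le\|f\|_{q/(q-1)}$ for $q>2$ and $0\le\rho\le(q-1)^{-1/2}p_0^{1/2-1/q}$. Take $q=2/(1-\theta)$ and $\rho^2=1-\varepsilon$. Since $\|\mathbb E[f|S^m]\|_2=\|\mathsf T_\rho f\|_2$, the Cauchy--Schwarz and Jensen inequalities give
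\[
\mathbb E[g_1(S^m)g_2(V)]\le\|g_1\|_2\,\|g_2\|_{2/(1+\theta)}.
\]
For $Q\ll P_{S^mV}$, choose $g_1=(Q_{S^m}/P_{S^m})^{1/2}$ and $g_2=(Q_V/P_V)^{(1+\theta)/2}$. Both norms equal $1$, so $\mathbb E_Q\log(g_1g_2)\le\mathbb D(Q\|P_{S^mV})$. Averaging over $Q=P_{S^mV|W=w}$ gives
\[
I(W;S^m)+(1+\theta)I(W;V)\le2I(W;S^mV).
\]
Hence $\theta I(W;V)\le I(W;V|S^m)+I(W;S^m|V)\le H(W|S^m)+H(W|V)$. Finally, $H(W)=I(W;V)+H(W|V)$.
\end{IEEEproof}

\section{System Model and Main Results}\label{sec:model}

\subsection{System Model}

The encoder observes $U^n\sim\bar P_U^{\otimes n}$. It shares with the decoder an independent key $C$, uniform on $\llbracket1,2^{nR_0}\rrbracket$. The channel is used $m=\lfloor\kappa n\rfloor$ times, where $\kappa>0$ is the \emph{bandwidth}. A code consists of an encoder $P_{X^m|U^nC}$ and a decoder $P_{V^n|Y^mC}$. The eavesdropper sees only $Z^m$.

\begin{defi}
A pair $(\bar P_{V|U},R_0)$ is achievable if some sequence of codes satisfies
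\[
\mathbb V(P_{U^nV^n},\bar P_{UV}^{\otimes n})\to0,\qquad I(U^nV^n;Z^m)\to0.
\]
The region $\mathcal S_\kappa$ is the closure of the set of achievable pairs. We write $R_0^\star$ for the least $R_0$ with $(\bar P_{V|U},R_0)\in\mathcal S_\kappa$, and set $R_0^\star=\infty$ if there is none.
\end{defi}

For $\kappa=1$ this is the problem of~\cite{cbs}, with the private randomization used by their scheme made explicit. Our converses also cover deterministic codes. In all asymptotic statements the blocklength $n$ tends to infinity first, for each fixed target.

\subsection{Main Results}

\subsubsection{General Case}

Let $\Sep_\kappa$ be the set of pairs $(\bar P_{V|U},R_0)$, $R_0\ge0$, for which there are a Markov chain $U-W-V$ and a point $(r,s)\in\mathcal R$ with
\begin{equation}\label{eq:sep}
I(U;W)\le\kappa r,\qquad I(UV;W)\le R_0+\kappa s.
\end{equation}
This region is obtained by concatenating a coordination code with a wiretap code. For $\kappa=1$ it contains the inner bound of~\cite{cbs}, which does not use the auxiliary variable $A$.

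\begin{prop}\label{prop:in}
$\Sep_\kappa\subseteq\mathcal S_\kappa$.
\end{prop}

The proof, in Section~\ref{sec:pin}, uses standard methods. Our main result is the following converse.

\begin{theo}\label{th:out}
There is a constant $K$, depending only on the channel, with the following property. Let $(\bar P_{V|U},R_0)\in\mathcal S_\kappa$, let $0<\theta\le1/2$, and put $\Delta=K\kappa\theta\log(1/\theta)$. Then there is a Markov chain $U-T-V$, with $(U,V)\sim\bar P_{UV}$, such that every $W$ jointly distributed with $(U,T,V)$ and satisfying
\begin{equation}\label{eq:common}
H(W|T)+H(W|UV)\le\kappa\theta^3
\end{equation}
also satisfies, for some $(r,s)\in\mathcal R$,
\begin{equation}\label{eq:out}
I(U;W)\le\kappa r+\Delta,\qquad I(UV;W)\le R_0+\kappa s+\Delta.
\end{equation}
\end{theo}
\begin{IEEEproof}
See Section~\ref{sec:pout}.
\end{IEEEproof}

In words, anything that can almost be read both from $T$ and from the actions must be paid for at the prices of separation. The error term does not depend on the action alphabets.

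Say that separation is \emph{$\Delta$-optimal} for a target at bandwidth $\kappa$ if, for all $R_0$,
\[
(\bar P_{V|U},R_0)\in\mathcal S_\kappa\ \Longrightarrow\
(\bar P_{V|U},R_0+\Delta)\in\Sep_{\kappa+\Delta/\CM}.
\]
Define the \emph{defect} of the target by
\[
\tau(\bar P_{UV})=\sup_{T:\,U-T-V}\ \inf_{W:\,U-W-V}\big[H(W|T)+H(W|UV)\big],
\]
where $W$ is jointly distributed with $(U,T,V)$.

\begin{cor}\label{cor:tau}
If $\tau(\bar P_{UV})<\kappa\theta^3$ with $0<\theta\le1/2$, then separation is $K\kappa\theta\log(1/\theta)$-optimal.
\end{cor}
\begin{IEEEproof}
Choose $W$ in Theorem~\ref{th:out} with $U-W-V$. Operate the additional $\Delta/\CM$ channel uses at $(\CM,0)$. By convexity of $\mathcal R$, \eqref{eq:out} becomes \eqref{eq:sep}.
\end{IEEEproof}

Lossless reconstruction has defect $0$, as $W=V$ shows. We show next that the defect is negligible for most large targets.

\subsubsection{Typical Targets}

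Let $\mathcal U=\mathcal V=\llbracket1,N\rrbracket$ and $N\to\infty$. Fix a law for a weight $\xi\ge0$ with mean $1$, finite variance, and essential infimum $\xi_0$. Given a base distribution $Q_N$, draw i.i.d.\ weights $\xi_{uv}$ and set
\begin{equation}\label{eq:ens}
\bar P_{UV}(u,v)\ \propto\ Q_N(u,v)\,\xi_{uv}.
\end{equation}
The code may depend on the realized target. Statements about random targets hold with probability tending to $1$.

\begin{theo}\label{th:typ}
The following hold on every finite wiretap channel with $\CM>0$.
\begin{enumerate}
\item[(i)] Let $Q_N$ be uniform and $\kappa=\kappa_N\to\infty$. If $\CS=0$, assume also that $\kappa\le(\log N)^{c}$ for some $c<3/2$. Then
\[
R_0^\star=\big[(1-\xi_0)\log N-\kappa\CS\big]^++o(\log N),
\]
and this rate is attained in $\Sep_\kappa$.
\item[(ii)] Let $Q_N$ be arbitrary with $\max_{u,v}Q_N(u,v)\to0$, and let $\xi_0=0$. Then $\tau(\bar P_{UV})=o(\log N)$, and separation is $o(\log N)$-optimal for $\kappa=\Theta(\log N)$.
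\end{enumerate}
\end{theo}
\begin{IEEEproof}
See Section~\ref{sec:ptyp}.
\end{IEEEproof}

Uniform $Q_N$ and exponential weights give the uniform distribution on the simplex of all $N\times N$ targets. Thus, in the bandwidth range of~(i), all but a vanishing fraction of targets have
\begin{equation}\label{eq:main}
R_0^\star=[\log N-\kappa\CS]^++o(\log N).
\end{equation}

\begin{rem}
These targets have $I(U;V)=O(1)$, so they are far from lossless reconstruction. With no eavesdropper, $\CS=\CM$. Then \eqref{eq:main} shows that simulating a typical target without common randomness takes at least $(1-o(1))\log N/\CM$ channel uses per action, which separation achieves to first order.
\end{rem}

\begin{rem}\label{rem:bsc}
Take a binary symmetric channel with crossover probability $0<p<1/2$ and no eavesdropper. Let $N=2^b$ and $\kappa=b$, and let $Q_N$ be the law of $b$ uniform inputs and their outputs. For $Q_N$, uncoded transmission needs no key. After each action pair is deleted independently with probability $1/100$, we have $R_0^\star\ge b\,h(p)-o(b)$.
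\end{rem}

\subsubsection{The Critical Bandwidth}

For $0<\gamma<1$, the \emph{$\gamma$-sparse target} is uniform on a random subset of $\llbracket1,N\rrbracket^2$ that contains each pair independently with probability $N^{-\gamma}$. A $k\times k$ \emph{rectangle} is a product of two sets of size $k$.

\begin{theo}\label{th:crit}
\begin{enumerate}
\item[(i)] Let $|\mathcal U|,|\mathcal V|\le N$, and suppose that the support of $\bar P_{UV}$ contains no $k\times k$ rectangle. For $\kappa\ge2$ and $0<\eta<1$, separation is $\Delta$-optimal with
\[
\Delta=3\eta\log N+K'\sqrt\kappa\log\kappa,
\]
where $K'$ depends only on $k$, $\eta$, and the channel. In particular, for the $\gamma$-sparse target it is $o(\log N)$-optimal whenever $\kappa\ge2$ and $\kappa\log^2\kappa=o(\log^2N)$.
\item[(ii)] Let $X$ be binary, and let $Y$ and $Z$ be erased independently, each with probability $1/2$. Let $\kappa/\log^2N\to\infty$. For the $\gamma$-sparse target with $\gamma<1/2$,
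\[
R_0^\star\le(c_\gamma+o(1))\log N,\qquad c_\gamma=\gamma\Big(2+\ln\frac{1-\gamma}\gamma\Big)<1.
\]
For a target drawn uniformly from the simplex, $R_0^\star=o(\log N)$. In both cases $\Sep_{\kappa'}$ requires $R_0\ge(1-o(1))\log N$ at every bandwidth $\kappa'$.
\end{enumerate}
\end{theo}
\begin{IEEEproof}
See Section~\ref{sec:pcrit}.
\end{IEEEproof}

The critical exponent of $\log N$ is therefore $2$ for $\gamma$-sparse targets with $\gamma<1/2$. For a uniformly drawn target we only place it between $3/2$ and $2$.

\subsection{Comparison with Previous Results}

Without an eavesdropper, joint codes for noisy channels appear in~\cite{had,ovk}. Exact results are known for unlimited common randomness (see~\cite{had}), for deterministic channels, and for actions that are functions of the source~\cite{ovk}. With secrecy, converses are available for noiseless links~\cite{cuff,sc}, for $Z=Y$ (see the discussion in~\cite{cbs}), and for lossless reconstruction over a more capable channel~\cite{cbs}. A recent separation theorem for the related secure rate--distortion--perception problem assumes a key rate above the entropy of the reconstruction~\cite{ag}. Theorem~\ref{th:typ} treats random actions, a limited key, and an arbitrary noisy channel together. To our knowledge it is new even when $Z$ is constant.

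The converses of~\cite{cuff,cbs} take the key and the received signal as the auxiliary variable. This brings in $I(U^nV^n;Y^m|C)$, which can exceed $m\CM$ because $V^n$ depends on the noise. We use a slightly improved observation instead, and keep only the part of it that can also be read from the actions. Lemma~\ref{lem:hc} shows that the encoder almost knows this part, so it behaves like a message.

The individual tools are known. The entropic form of hypercontractivity is described in~\cite{nair}, and hypercontractivity was applied to non-interactive simulation in~\cite{ka}. Inequalities of the shape of Lemma~\ref{lem:hc} appear in~\cite{mmrv}. Comparing entropies through Marton's coupling follows~\cite{pw}. The principle that a variable with little entropy given the input can be approximately recovered from a second channel output comes from the relay channel~\cite{wox}. The device in Theorem~\ref{th:crit}(ii), which erases a whole string by combining secret sharing with fluctuations in the number of received symbols, is adapted from~\cite{owsc}.

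\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:in}}\label{sec:pin}

If $I(U;W)=0$, the actions are independent and the decoder samples $V^n$ alone. Otherwise, erase $W$ with a small probability, draw $V$ from $\bar P_V$ upon an erasure, and increase $R_0$ slightly. Since $\mathcal S_\kappa$ is closed, we may thus assume that both inequalities in \eqref{eq:sep} are strict.

\subsubsection{Channel code}
Use the code of Lemma~\ref{lem:ck}(i) independently $\ell$ times. Append a Slepian--Wolf hash $F$ of $M^\ell$ with $\lceil2k\ell\eta\rceil$ bits, sent by an ordinary code in $\lceil3k\ell\eta/\CM\rceil$ further uses. Take the largest $\ell$ that fits in $m$ uses. The decoder recovers $M^\ell$ with error probability $\delta(n)$. The eavesdropper's observation is a randomized function of $O=(Z^{k\ell},F)$.

Outside an event of probability $\delta(n)$, we have $P(M^\ell|Z^{k\ell})\le2^{-k\ell(s-2\eta)}$ by Hoeffding's inequality, and $P(F|Z^{k\ell})\ge2^{-3k\ell\eta}$ by counting the values of $F$. Then $P(M^\ell|O)\le2^{-k\ell(s-5\eta)}$.

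\subsubsection{Coordination code}
Draw codewords $W^n(c,\mu)$ from $P_W^{\otimes n}$. In an ideal experiment, $(C,M^\ell)$ is uniform and $(U^n,V^n)$ is generated from $W^n(C,M^\ell)$ through $P_{U|W}P_{V|W}$. For small $\eta$, the two inequalities in \eqref{eq:sep} allow two applications of Lemma~\ref{lem:sc}, with side information $C$ and $O$ respectively. They give a codebook with
\[
\mathbb V(P_{U^nC},\bar P_U^{\otimes n}P_C)+\mathbb V(P_{U^nV^nO},\bar P_{UV}^{\otimes n}P_O)=\delta(n).
\]
The actual encoder samples $M^\ell$ from its ideal law given $(U^n,C)$. The decoder applies $P_{V|W}$ to the decoded codeword. The actual law of $(U^n,V^n,Z^m)$ is then within $\delta(n)$ of $\bar P_{UV}^{\otimes n}P_{Z^m}$. By continuity of entropy, an exponentially small distance implies $I(U^nV^n;Z^m)\to0$.\hfill\IEEEQED

\subsection{Proof of Theorem~\ref{th:out}}\label{sec:pout}

Let $J$ be uniform on $\llbracket1,n\rrbracket$ and independent of everything else. Let $E=(U^n,C,X^m)$ be the encoder's view. By continuity of entropy and a diagonal argument, every point of $\mathcal S_\kappa$ has a sequence of codes with $n\to\infty$ and
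\begin{equation}\label{eq:weak}
P_{U_JV_J}\to\bar P_{UV},\qquad
\tfrac1nH(C)\le R_0+o(1),\qquad
\tfrac1nH(U^nV^n|Z^m)\ge H(UV)-o(1).
\end{equation}
In this subsection $o(1)$ refers to this sequence and never depends on the choice of $W$ or $W^n$.

\subsubsection{A variable almost known at both ends is almost a message}

\begin{lem}\label{lem:msg}
Let $W^n$ be jointly distributed with the variables of the code, with $H(W^n|E)\le m\alpha$ and $H(W^n|Y^mC)\le n\beta$. Put $\Delta_0=\beta+2\kappa\omega(\sqrt\alpha)$. Then some $(r,s)\in\mathcal R$ satisfies
\begin{align*}
H(U)-H(U_J|W_J)&\le\kappa r+\Delta_0,\\
H(UV)-H(U_JV_J|W_J)&\le R_0+\kappa s+\Delta_0+o(1).
\end{align*}
\end{lem}
\begin{IEEEproof}
Let $G=(W^n,C)$. Since $U^n$ is i.i.d.\ and independent of $C$,
\[
I(G;Y^m)\ge H(W^n|C)-n\beta\ge I(U^n;W^n|C)-n\beta
\ge n\big[H(U)-H(U_J|W_J)-\beta\big].
\]
Also,
\begin{align*}
I(G;Y^m)-I(G;Z^m)&=H(G|Z^m)-H(G|Y^m)\\
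&\ge H(U^nV^n|Z^m)-H(U^nV^n|W^n)-H(C)-n\beta\\
&\ge n\big[H(UV)-H(U_JV_J|W_J)-R_0-\beta-o(1)\big],
\end{align*}
where the last step uses \eqref{eq:weak}.

The chain $G-X^m-(Y^m,Z^m)$ need not hold. Apply Lemma~\ref{lem:marton} with $\Lambda=W^n$. Then $G-X^m-(\tilde Y^m,\tilde Z^m)$ does hold. Replacing the outputs by $(\tilde Y^m,\tilde Z^m)$ changes each of $I(G;Y^m)$ and $I(G;Z^m)$ by at most $m\omega(\sqrt\alpha)$. Lemma~\ref{lem:ck}(ii) and $m\le\kappa n$ complete the proof.
\end{IEEEproof}

\subsubsection{Construction of $T$}

Take $\varepsilon$ from \eqref{eq:eps}. Independently for each $j$, let $S_j=(0,X_j)$ with probability $\varepsilon$, and $S_j=(1,Y_j)$ otherwise. The law of $Y^m$ given $(E,S^m)$ depends only on $S^m$. Hence, with $\hat T=(S^m,C,J)$,
\begin{equation}\label{eq:S}
U_J-\hat T-V_J,\qquad H(S^m|Y^m)\le m\omega(\varepsilon).
\end{equation}

We now correct the marginal of the actions. Choose $\zeta\to0$, $\zeta>0$, with $|P_{U_JV_J}-\bar P_{UV}|\le\zeta^3$ entrywise. Modify the law $P(t)P(u|t)P(v|t)$ of $(U_J,\hat T,V_J)$ in three steps.
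\begin{itemize}
\item Delete the terms with $P(u|t)<\zeta$ or $P(v|t)<\zeta$. This removes mass at most $(|\mathcal U|+|\mathcal V|)\zeta$.
\item Delete each $t$ that still charges a pair with $\bar P_{UV}(u,v)=0$. Such a pair has probability at least $\zeta^2$ given $t$, so this removes mass at most $|\mathcal U||\mathcal V|\zeta$.
\item Multiply by a factor $1-o(1)$, so that the $(u,v)$-marginal is at most $\bar P_{UV}$ entrywise. Restore the missing mass of each pair $(u,v)$ using a new value of $t$ reserved for that pair.
\end{itemize}
Each value of $t$ still carries a product measure. We obtain a chain $U-T-V$ with $(U,V)\sim\bar P_{UV}$. It can be coupled with $(U_J,\hat T,V_J)$ so that the two triples agree with probability $1-\eta$, where $\eta=o(1)$. The theorem will hold for this $T$, for any code far enough along the sequence.

\subsubsection{Transferring $W$ to the code}

Let $W$ satisfy \eqref{eq:common}, and generate it from $(U,T,V)$ in this coupling. Set $\hat W=W$ if the triples agree, and let $\hat W$ be a new symbol otherwise. Conditioning on the indicator of agreement gives
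\begin{gather}
H(\hat W|\hat T)+H(\hat W|U_JV_J)\le\kappa\theta^3+2h(\eta)\le2\kappa\theta^3,\label{eq:hat1}\\
H(U_J|\hat W)\le H(U|W)+o(1),\qquad H(U_JV_J|\hat W)\le H(UV|W)+o(1).\label{eq:hat2}
\end{gather}
The errors in \eqref{eq:hat2} are at most $\eta\log(|\mathcal U||\mathcal V|)$.

For each $i$, generate $W_i$ from $(U_i,(S^m,C,i),V_i)$ with the kernel $P_{\hat W|U_J\hat TV_J}$. Then \eqref{eq:hat1} and \eqref{eq:hat2} hold with $W_J$ in place of $\hat W$. In particular,
\begin{equation}\label{eq:sum}
\sum_{i=1}^n\big[H(W_i|S^mC)+H(W_i|U_iV_i)\big]\le2n\kappa\theta^3.
\end{equation}

\subsubsection{Both agents almost know $W^n$}

For the decoder, \eqref{eq:S} and \eqref{eq:sum} give
\[
H(W^n|Y^mC)\le H(S^m|Y^m)+H(W^n|S^mC)\le n\kappa\big[\omega(\varepsilon)+2\theta^3\big].
\]
For the encoder, condition on a value of $E$. Then $Y^m$ has independent components, $S^m$ is equivalent to an erased version of $Y^m$, and $S^m-Y^m-V_i$ is a Markov chain. Lemma~\ref{lem:hc} applies, and averaging over $E$ yields
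\[
H(W_i|E)\le\frac2\theta\big[H(W_i|S^mE)+H(W_i|V_iE)\big]
\le\frac2\theta\big[H(W_i|S^mC)+H(W_i|U_iV_i)\big].
\]
By \eqref{eq:sum}, $H(W^n|E)\le4n\kappa\theta^2\le9m\theta^2$ for large $n$.

Lemma~\ref{lem:msg} and \eqref{eq:hat2} now give \eqref{eq:out} with error
\[
\kappa\big[\omega(\varepsilon)+2\theta^3+2\omega(3\theta)\big]+o(1).
\]
Take the code far enough along the sequence that the last term is below $\kappa\theta$. By \eqref{eq:eps}, the error is then at most $K\kappa\theta\log(1/\theta)$, with $K$ depending only on $p_0$ and the channel alphabets.\hfill\IEEEQED

\subsection{Proof of Theorem~\ref{th:typ}}\label{sec:ptyp}

\subsubsection{Structure of the chains $U-T-V$}

Put $L=\lceil\log^2N\rceil$. Given such a chain and a value $t$, call $u$ \emph{light} if $P(u|t)<L^{-2}$, and likewise for $v$. Let $\lambda(T)$ be the probability that $U$ and $V$ are both light. We claim that
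\begin{equation}\label{eq:light}
\sup_T\lambda(T)\le\xi_0+o(1).
\end{equation}

Fix $z>\xi_0$ and $0<\eta<1$. Let $\pi=\mathbb P\{\xi\le z\}>0$ and $\mathcal F=\{(u,v):\xi_{uv}\le z\}$. By the Chernoff and union bounds, $\mathcal F$ has density at least $(1-\eta)\pi$ in every $L\times L$ rectangle, except with probability at most $N^{2L}e^{-\eta^2\pi L^2/2}\to0$. Since the atoms of $Q_N$ vanish, Chebyshev's inequality gives $\sum Q_N(u,v)\xi_{uv}\to1$ and $Q_N(\mathcal F)\to\pi$. Hence $\bar P_{UV}(\mathcal F)\le z\pi+o(1)$.

Let $a_t$ and $b_t$ be the probabilities, given $t$, that $U$ and $V$ respectively are light. If one of them is below $1/L$, then $a_tb_t<1/L$. Otherwise, the two laws conditioned on being light have atoms at most $1/L$. Each is then a mixture of uniform laws on sets of size $L$, so $P(\mathcal F|t)\ge(1-\eta)\pi a_tb_t$. Averaging over $t$,
\[
\lambda(T)\le\frac1L+\frac{\bar P_{UV}(\mathcal F)}{(1-\eta)\pi}\le\frac z{1-\eta}+o(1),
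\]
uniformly in $T$. Since $z>\xi_0$ and $\eta$ are arbitrary, \eqref{eq:light} follows.

Define
\begin{equation}\label{eq:W}
W=\begin{cases}
(1,V)&\text{if $V$ is not light},\\
(0,U)&\text{if $V$ is light and $U$ is not},\\
\perp&\text{if both are light}.
\end{cases}
\end{equation}
It has at most $2L^2+1$ values given $T$, and at most $3$ given $(U,V)$. Thus
\[
H(W|T)+H(W|UV)\le d:=\log(6L^2+3)=O(\log\log N).
\]

\subsubsection{Converse for (i)}

By the law of large numbers, $N^2\sum\bar P_{UV}(u,v)^2\to\mathbb E\xi^2$. Therefore $H(UV)\ge2\log N-O(1)$ and $I(U;V)=O(1)$. Since $H(UV|W)\le(1+\lambda(T))\log N$, we get, uniformly in $T$,
\begin{equation}\label{eq:big}
I(UV;W)\ge(1-\xi_0-o(1))\log N.
\end{equation}

If $\kappa\CS\ge\log N$, there is nothing to prove, so we may assume $\kappa\le(\log N)^c$ with $c<3/2$ in all cases. We may also assume $\kappa\ge\sqrt{\log N}$: raising $\kappa$ to this value cannot increase $R_0^\star$, and changes the claimed formula by $o(\log N)$.

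Apply Theorem~\ref{th:out} with $\theta=(d/\kappa)^{1/3}\to0$ and the variable \eqref{eq:W}. Then $\Delta=O(\kappa^{2/3}d^{1/3}\log\kappa)=o(\log N)$. The lower bound follows from \eqref{eq:out}, \eqref{eq:big}, and $s\le\CS$.

\subsubsection{Achievability for (i)}

The target is a mixture of the uniform law, with weight $\mu=\xi_0N^2/\sum\xi_{uv}\to\xi_0$, and a second law. Let $W_0=\perp$ on the first component and $W_0=V$ on the second. Then $U-W_0-V$, and
\[
I(U;W_0)\le I(U;V)+1=O(1),\qquad I(UV;W_0)\le1+(1-\mu)\log N.
\]
Operate $O(1)$ channel uses per action at $(\CM,0)$ and the others at $(\CS,\CS)$. Proposition~\ref{prop:in} gives the matching upper bound.

\subsubsection{Proof of (ii)}

Obtain $W'$ from \eqref{eq:W} by replacing $\perp$ with $(2,U)$. Each value of $W'$ fixes one of the two actions, so $U-W'-V$. Moreover,
\[
H(W'|T)+H(W'|UV)\le d+\lambda(T)\log N,
\]
which is $o(\log N)$ by \eqref{eq:light}. This bounds the defect. Now apply Corollary~\ref{cor:tau} with $\theta\to0$ sufficiently slowly.\hfill\IEEEQED

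In Remark~\ref{rem:bsc}, both marginals of the target have atoms $O(2^{-b})$. Hence $I(UV;W')\ge H(W')-\log3\ge b-O(1)$, and \eqref{eq:out} with $s\le1-h(p)$ gives the stated bound.

\subsection{Proof of Theorem~\ref{th:crit}}\label{sec:pcrit}

For the $\gamma$-sparse target and a fixed $k>2/\gamma$, the expected number of $k\times k$ rectangles in the support is at most $N^{2k-\gamma k^2}\to0$. By the Chernoff bound, every row and column of the support has $(1+o(1))N^{1-\gamma}$ elements.

\subsubsection{Converse, part (i)}

Take codes satisfying \eqref{eq:weak}. Put $\sigma=\eta/(4k)$ and $L=\lceil2k/\eta^2\rceil$. Implied constants may depend on $k$, $\eta$, and the channel, and $o(1)$ refers to $n\to\infty$.

For each $i$ and each value of $E$, call $v$ \emph{heavy} if $\mathbb P\{V_i=v|E\}\ge\sigma$. Partition $\mathcal V$ into the heavy singletons and cells of non-heavy letters of conditional probability at most $2\sigma$. A greedy choice uses at most $1+1/\sigma$ cells in total. Let $\Lambda_i$ be the cell containing $V_i$.

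Call $i$ \emph{diffuse} if the non-heavy letters have total conditional probability at least $\eta$. If $i$ is diffuse, set $W_i=(0,U_i)$. Otherwise set $W_i=(1,V_i)$ when $V_i$ is heavy, and $W_i=\perp$ when it is not. Then $\mathbb P\{W_i=\perp\}\le\eta$, and
\[
H(W^n|E)\le H(\Lambda^n|E)\le m\alpha,\qquad\alpha=O(1/\kappa).
\]

To bound $H(W^n|Y^mC)$, obtain $\tilde Y^m$ from Lemma~\ref{lem:marton} with $\Lambda=\Lambda^n$. Given $(E,\tilde Y^m)$, draw $L$ independent copies of $(Y^m,V^n)$ from their conditional law. Each copy has the same joint law with $E$ as the original. The copies of $\Lambda^n$ are i.i.d.\ given $E$, because $\Lambda^n$ and $\tilde Y^m$ are independent given $E$. Each copy of $Y^m$ is at expected Hamming distance at most $2m\sqrt\alpha$ from $Y^m$. If $\Theta$ consists of $(Y^m,C)$ and the copies of $Y^m$, then
\begin{equation}\label{eq:Theta}
H(\Theta|Y^mC)\le Lm\,\omega(2\sqrt\alpha)=n\,O(\sqrt\kappa\log\kappa).
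\end{equation}
We show that $(\Theta,J)$ confines $W_J$ to a short list.

Suppose that $i$ is diffuse. While fewer than $k$ non-heavy cells have appeared, the next copy reveals a new one with probability at least $\eta-2k\sigma=\eta/2$. By Markov's inequality for the waiting time, the copies of $V_i$ include $k$ distinct letters with probability at least $1-\eta$.

Let $\zeta^2=\mathbb P\{\bar P_{UV}(U_J,V_J)=0\}+1/n$, so that $\zeta\to0$. Let $\mathcal L_i$ be the set of letters that the decoder would output in position $i$ with probability at least $\zeta$, given $C$ and at least one of the copies of $Y^m$. This set is a function of $\Theta$. It contains all the copies of $V_i$, except with probability at most $LN\zeta$. The probability that $\mathcal L_J$ contains some $v$ with $\bar P_{UV}(U_J,v)=0$ is at most $L\zeta^2/\zeta=L\zeta$.

Any $k$ distinct actions are compatible with fewer than $k$ common source letters. So, outside an event of probability $\eta+o(1)$, a diffuse $J$ has $U_J$ in a list of fewer than $k$ letters determined by $(\Theta,J)$.

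Next, there are at most $1/\sigma$ heavy letters. The probability that $V_i$ is heavy but has probability below $\eta\sigma$ given $(Y^m,C)$ is therefore at most $\eta$. At most $1/(\eta\sigma)$ letters reach that threshold.

Altogether, $W_J$ lies in a list of size at most $k+1/(\eta\sigma)$ determined by $(\Theta,J)$, except with probability $2\eta+o(1)$. Since $W_J$ has at most $2N+1$ values, Fano's inequality for lists and \eqref{eq:Theta} give
\[
\tfrac1nH(W^n|Y^mC)\le2\eta\log N+O(\sqrt\kappa\log\kappa)+o(1).
\]

Apply Lemma~\ref{lem:msg}, and pass to a subsequence along which $(r,s)$ and the law of $(U_J,V_J,W_J)$ converge. In the limit, replace $\perp$ by $(2,U)$. This gives $U-W-V$ and increases each mutual information by at most $\eta\log N$. We obtain \eqref{eq:out} with the stated $\Delta$, and conclude as in Corollary~\ref{cor:tau}.

\subsubsection{The cost of separation in part (ii)}

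The two receivers have the same marginal channel, so $\CS=0$. Thus \eqref{eq:sep} requires $R_0\ge I(UV;T)$ for some chain $U-T-V$. For the sparse target, the support of $P_{UV|T=t}$ is a product set with one side smaller than $k$, so it has $O(N^{1-\gamma})$ elements. Hence $I(UV;T)\ge\log N-O(1)$. For the uniformly drawn target, use $I(UV;T)\ge I(UV;W)-H(W|T)$ and \eqref{eq:big}.

\subsubsection{Erasing a whole string}

Identify the actions with vectors in $\mathbb F_2^b$, where $b=\lceil\log N\rceil$. Fix an integer $L\ge1$ and $0<q<1$. Let $\nu=\lfloor\kappa/(2L)\rfloor$, so that $b=o(\sqrt\nu)$. Choose an integer $d=\nu/2+O(\sqrt\nu)$ such that a $\mathrm{Binomial}(\nu,1/2)$ variable exceeds $d$ with probability tending to $q$.

Encode $\mu\in\mathbb F_2^b$ as $(\mu,\rho)\mathbf G$, where $\rho$ consists of $d-b$ fresh uniform bits and $\mathbf G$ is a binary $d\times\nu$ matrix. Let $\mathbf G_{\mathcal A}$ denote its columns in a set $\mathcal A$ of unerased positions. Call $\mathcal A$ \emph{revealing} if $\mathbf G_{\mathcal A}$ has rank $d$, in which case $\mu$ is decoded without error. Call $\mathcal A$ \emph{hiding} if the last $d-b$ rows of $\mathbf G_{\mathcal A}$ have rank $|\mathcal A|$, in which case the received bits are uniform for every $\mu$.

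For a uniformly random $\mathbf G$, a given set of size at least $d+b$ is revealing with probability at least $1-2^{-b}$. A given set of size at most $d-2b$ is hiding with at least the same probability. By averaging and the central limit theorem, some $\mathbf G$ makes the unerased set revealing with probability at least $q-o(1)$, and hiding with probability at least $1-q-o(1)$. Fix such a matrix.

\subsubsection{The joint code for part (ii)}

For one source letter $U$, let the agents share a pad $\Pi=(\Pi_0,\dots,\Pi_L)\in(\mathbb F_2^b)^{L+1}$. The encoder draws $V_{(0)},\dots,V_{(L)}$ independently from $\bar P_{V|U}$ and forms $\mu_j=V_{(j)}+\Pi_j$. It sends $\mu_1,\dots,\mu_L$ in $L$ blocks using $\mathbf G$. It sends the $n$ values of $\mu_0$ with an ordinary code, at $3b\le\kappa/2$ uses per action and error probability $\delta(n)$. We treat $\mu_0$ as known to both receivers.

The decoder outputs $V=V_{(\iota)}$, where $\iota$ is its first revealing block, or $\iota=0$ if there is none. Let $Z'$ consist of $\mu_0$ and the eavesdropper's outputs in the $L$ blocks. If $\Pi$ is uniform, then $(U,V)\sim\bar P_{UV}$. This pair is independent of $Z'$, and it is also independent of $\Pi$.

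Let $\mathcal B$ consist of $0$ and the blocks that are not hiding for the eavesdropper. Then $Z'$ is a randomized function of $(\mathcal B,\mu_{\mathcal B})$, and
\begin{align*}
I(\Pi;UVZ')&\le I(\Pi;\mu_{\mathcal B}|UV\mathcal B)
\le b\,\mathbb E|\mathcal B|-H\big((V_{(j)})_{j\in\mathcal B}\,\big|\,U,V,\mathcal B,\iota\big)\\
&=\mathbb E|\mathcal B|\,\big(b-H(V|U)\big)+\mathbb P\{\iota\in\mathcal B\}\,H(V|U).
\end{align*}
The map from $\Pi$ to $(U,V,Z')$ is a memoryless channel. Let the key select the $n$ pads from a random codebook. By Lemma~\ref{lem:sc}, any $R_0>I(\Pi;UVZ')$ brings the law of the actions and $Z'^n$ within $\delta(n)$ of $(\bar P_{UV}P_{Z'})^{\otimes n}$. As in Section~\ref{sec:pin}, this gives strong coordination and strong secrecy.

We have $\mathbb E|\mathcal B|\le1+Lq+o(1)$. Since the two erasure patterns are independent, $\mathbb P\{\iota\in\mathcal B\}\le(1-q)^L+q+o(1)$. Also $H(V|U)=(1-\gamma+o(1))\log N$, with $\gamma=0$ for the uniformly drawn target. Taking $q=x/L$ with $L$ arbitrarily large shows that, for every fixed $x>0$,
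\[
\frac{R_0^\star}{\log N}\le\gamma(1+x)+(1-\gamma)e^{-x}+o(1).
\]
For $0<\gamma<1/2$, the function $\gamma(1+x)+(1-\gamma)e^{-x}$ equals $1$ at $x=0$ and decreases strictly to $c_\gamma$ at $x=\ln\frac{1-\gamma}\gamma$. For $\gamma=0$, take $x$ arbitrarily large.\hfill\IEEEQED

\end{document}
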